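\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\low}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Mixtures of an arbitrary component and a component with given L-moments: sharp bounds and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a mixture $F=\lambda F_1+(1-\lambda)F_0$ in which $F_1$ is arbitrary and only the first $\ell$ L-moments of $F_0$ are known. Finding the smallest compatible $\lambda$ is a nonconvex problem. We solve it for every continuous $F$ with finite mean. There is a single local optimum, and it is the only way of matching the L-moments by conditioning $F$ on a set with at most $\ell$ boundary points. We then measure the distance from this bound to the true $\lambda$. If $F_0$ is regular and $dF_1/dF_0$ approaches zero only at one interior point, with order $s$, the distance is equivalent to $C\ell^{-s}$, and we determine $C$. If the ratio approaches zero only in one regular tail, as the $s$-th power of the tail probability, the exact order is $\ell^{-2s}$. Over a class of mixtures with an interior zero, a lower confidence bound based on $n$ observations attains the minimax rate $\ell^{-s}+(\log n/n)^{s/(2s+1)}$, and no other $\ell$ continuous summaries of $F_0$ give a better rate. Examples show that ordinary moments can be much less informative than L-moments at an interior zero, and much more informative in a tail.
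\end{abstract}

\section*{Introduction}
We observe a real random variable with distribution
\begin{equation}
F=\lambda F_1+(1-\lambda)F_0,
\label{eq:model}
\end{equation}
and wish to learn the proportion $\lambda$. In multiple testing, $F_0$ is the null distribution and $\lambda$ is the fraction of false null hypotheses. In contamination problems, $F_0$ is the background and $\lambda$ is the amount of signal. Nothing can be said about $\lambda$ without prior information, and the question is how little of it is enough.

When $F_0$ is completely known and $F_1$ is arbitrary, the identifiable quantity is the smallest $\lambda$ compatible with $F$. Estimators and lower confidence bounds for it are given by \cite{GW} and \cite{PatraSen}. \cite{BLS} replace the knowledge of $F_0$ by a sample from it. \cite{ACJ} compute the smallest proportion when $F_0$ is only known to be symmetric, monotone or log-concave. In another direction, \cite{Bordes} take one component to be known and the other to be symmetric.

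Finitely many numerical constraints on $F_0$ offer an intermediate kind of information. \cite{AMB} use moments. \cite{AM}, building on \cite{DB}, uses the L-moments of \cite{Hosking}, which exist whenever the mean does. In both papers $F_1$ is parametric, and the theory assumes that the constraint equations have a unique solution. Two questions remain from \cite{AM}. The first is raised explicitly in its Example 3.1: what can be learned with fewer constraints than parameters? The second comes from its simulations, which suggest that L-moments carry more information than moments: is this true, and by how much?

We answer these questions in the extreme case where $F_1$ is arbitrary, so that $\ell$ constraints face infinitely many parameters. Let $\low_\ell$ be the smallest proportion compatible with $F$ and with the first $\ell$ L-moments of $F_0$, the mean included.
\begin{enumerate}
\item For every continuous $F$ with finite mean, $1-\low_\ell=F(A)$, where $A$ is the unique set with at most $\ell$ boundary points such that $F(\cdot\,|A)$ has the prescribed L-moments (Theorem \ref{th:sharp}). Sharp bounds on the two components have a similar form (Theorem \ref{th:components}).
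\item Suppose that $F_0$ has a regular density $f_0$, that $\lambda\, dF_1/dF_0\sim a|x-x_0|^s$ at an interior point $x_0$, and that this ratio is bounded away from zero outside every neighborhood of $x_0$. Then
\[
\lambda-\low_\ell\sim \kappa_s\,a\left(\frac{\sqrt{F_0(x_0)(1-F_0(x_0))}}{\ell\,f_0(x_0)}\right)^{s},
\]
where $\kappa_s$ depends only on $s$ and $\kappa_2=\pi^2$ (Theorem \ref{th:exact}). If the only zero is in a regular tail, with order $s$ on the probability scale, the exact order is $\ell^{-2s}$ (Theorem \ref{th:tail}).
\item Over a class of mixtures with an interior zero of order $s$, no system of $\ell$ continuous constraints, linear or not, gives a better minimax rate than the L-moments (Theorems \ref{th:estim} and \ref{th:minimax}).
\item In the interior case of item 2, the first $\ell$ ordinary moments leave an error of order at least $\ell^{-s/2}$ when $F_0$ is Gaussian, and an error that does not tend to zero when $F_0$ is lognormal. For the exponential mixture of \cite{AM}, whose zero is in the tail, the comparison is reversed (Proposition \ref{prop:moments}).
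\end{enumerate}

The first result is a nonlinear counterpart of Markov's moment problem for bounded densities, for which we refer to \cite{KS} and \cite{KN}. We borrow from that theory the counting of sign changes. \cite{Mallows} obtained bounds on a distribution function from expected order statistics alone, a problem that is linear in the quantile function. Here the mixture structure is linear in the distribution function while the constraints are linear in the quantile function, and in general the problem is convex in neither. The constant $\kappa_s$ is the one that governs extreme eigenvalues of Toeplitz matrices \citep{KMS,Parter}.

Section \ref{sec:model} defines the model. Section \ref{sec:sharp} gives the sharp bounds, and Section \ref{sec:asympt} studies them as $\ell$ grows. Estimation is treated in Section \ref{sec:estim} and the comparison with moments in Section \ref{sec:moments}. The proofs are collected in the Appendix.

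\section{Mixture models with one component defined through L-moments}\label{sec:model}
We use the same letter for a distribution and for its distribution function, and inequalities such as $wG\le F$ are inequalities between measures. The left-continuous quantile function of $G$ is $Q_G$, and $Q_0=Q_{F_0}$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\ell$ or $n$. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{L-moments: notation and basic identities}
If $G$ has a finite mean, its $r$-th L-moment is
\[
\Lambda_r(G)=\int_0^1Q_G(u)L_{r-1}(u)\,du,
\]
where $L_j$ is the shifted Legendre polynomial of degree $j$. Put $\Lambda=(\Lambda_1,\dots,\Lambda_\ell)$. Thus $\Lambda(G)=\Lambda(\tilde G)$ if and only if
\begin{equation}
\int_0^1P\,(Q_G-Q_{\tilde G})\,du=0\quad\text{for every polynomial $P$ of degree less than }\ell.
\label{eq:orth}
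\end{equation}
Since $Q_G(u)\le x$ is equivalent to $u\le G(x)$, Fubini's theorem gives, for any polynomial $K$,
\begin{equation}
\int_0^1K'\,(Q_{\tilde G}-Q_G)\,du=-\int_\R\left[K(\tilde G(x))-K(G(x))\right]dx.
\label{eq:fubini}
\end{equation}
The first L-moment is the mean, and $\Lambda_2(G)=\int G(1-G)\,dx=\int u(1-u)\,dQ_G=\frac12\mathbb E|X-X'|$ for independent $X,X'$ with law $G$. Consequently, if $\ell\ge2$ and $\Lambda(G)=\Lambda(F_0)$, then
\begin{equation}
\int_0^1|Q_G|\,du\le|\Lambda_1(F_0)|+2\Lambda_2(F_0)\le3\int|x|\,dF_0.
\label{eq:L1}
\end{equation}

\subsection{The model and its identified set}
\begin{definition}
Let $F$ be a distribution and let $m\in\R^\ell$. A pair $(w,G)$ is admissible if $0<w\le1$, $G$ is a distribution with finite mean, $\Lambda(G)=m$, and $wG\le F$. The identified set for $\lambda$ is the set of values $1-w$ over admissible pairs. Its infimum is denoted by $\low_\ell$ or $\low_\ell(m)$.
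\end{definition}
The admissible pairs are exactly the pairs $(1-\lambda,F_0)$ that occur in a decomposition (\ref{eq:model}) with $\Lambda(F_0)=m$ and $\lambda<1$.

For $\ell\ge2$ the set $\{G:\Lambda(G)=m\}$ contains no segment, because $\Lambda_2$ is strictly concave in $G$. Passing to quantile functions makes this set convex, but destroys in general the convexity of the condition $wG\le F$. For instance, an average of two quantile functions may take its values in a gap of the support of $F$.

\section{Sharp bounds for a given number of constraints}\label{sec:sharp}
\subsection{The proportion}
\begin{definition}
A set $A\subset\R$ has at most $k$ cuts if there are points $x_1<\dots<x_j$, with $0\le j\le k$, such that the $j+1$ open intervals they determine lie alternately in $A$ and in its complement, starting with either one. If $F(A)>0$, we write $F_A=F(\cdot\,|A)$.
\end{definition}

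\begin{theorem}\label{th:sharp}
Let $F$ be continuous with finite mean, and suppose that an admissible pair exists.
\begin{enumerate}[(i)]
\item There is a set $A$ with at most $\ell$ cuts such that $F(A)>0$ and
\begin{equation}
\Lambda(F_A)=m.
\label{eq:cuts}
\end{equation}
It is unique up to $F$-null sets.
\item The identified set for $\lambda$ is $[1-F(A),1)$. The only admissible pair with $w=F(A)$ is $(F(A),F_A)$.
\item There is no other local optimum. For any other admissible pair $(w,G)$, there are admissible pairs $(\tilde w,\tilde G)$ with $\tilde w>w$ and with $\tilde w\tilde G$ arbitrarily close to $wG$ in total variation.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:sharp}. An infinite-dimensional nonconvex problem is thereby reduced to the $\ell$ equations (\ref{eq:cuts}) in at most $\ell$ unknowns. Any solution of these equations, however it was found, is the global optimum.

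\begin{example}
Let $F$ be uniform on $[0,1]$ and $m=(\frac12,m_2)$. A centered interval of length $w$ gives $\Lambda_2=w/6$. The set $[0,\frac w2]\cup[1-\frac w2,1]$ gives $\Lambda_2=w/6+(1-w)/4$. Hence $\low_2=1-6m_2$ for $0<m_2\le\frac16$, and $\low_2=12m_2-2$ for $\frac16\le m_2<\frac14$.
\end{example}

\begin{remark}
In \cite{AM} the constraints are $m(\alpha)$ with $\alpha$ unknown, and the mean is free. Treat the mean as one more coordinate of $\alpha$. The identified set for $(\lambda,\alpha)$ then consists of the points for which (\ref{eq:cuts}) is solvable with $m=m(\alpha)$ and $\low_\ell(m(\alpha))\le\lambda<1$. If $F_1$ is restricted to a parametric family, these bounds remain valid but need not be sharp.
\end{remark}

\subsection{The components}
Once $\lambda>0$ is fixed, bounds on $F_0(x)$ and on $F_1(x)$ are equivalent by (\ref{eq:model}).
\begin{theorem}\label{th:components}
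Under the assumptions of Theorem \ref{th:sharp}, fix $0<w\le1-\low_\ell$, and let $\mathcal G_w$ be the set of $G$ such that $(w,G)$ is admissible. Call a set $E$ canonical if it has at most $\ell+2$ cuts, $F(E)=w$ and $\Lambda(F_E)=m$.
\begin{enumerate}[(i)]
\item For every $x$, the maximum of $G(x)$ over $\mathcal G_w$ exists. It equals the trivial bound $\min(1,F(x)/w)$, or it is attained by $F_E$ for a canonical set $E$.
\item Conversely, let $x$ be a cut of a canonical set $E$, with $E$ lying immediately to the left of $x$. Then $F_E(x)=\max_{G\in\mathcal G_w}G(x)$.
\end{enumerate}
\end{theorem}
The statements for the minimum follow by the reflection $x\mapsto-x$. The proof is in Appendix \ref{app:sharp}.

\section{Asymptotic properties as the number of constraints grows}\label{sec:asympt}
From now on we fix a true decomposition (\ref{eq:model}), where $\lambda<1$ and $F_0$ has a finite mean. The vector $m=\Lambda(F_0)$ is known, including its first coordinate. We write $w_0=1-\lambda$.

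\subsection{Convergence and a uniform bound}
We first record a consequence of the fact that L-moments determine a distribution \citep{Hosking}.
\begin{proposition}\label{prop:limit}
If $G_\ell$ has the same first $\ell$ L-moments as $F_0$, then $G_\ell\to F_0$ weakly. The sequence $\low_\ell$ is nondecreasing and converges to $1-\sup\{w:wF_0\le F\}$.
\end{proposition}
The limit is the parameter of \cite{PatraSen}. It equals $\lambda$ exactly when $F_1$ contains no positive multiple of $F_0$. The next definition is a quantitative form of this condition.

\begin{definition}
Let $s>0$ and $B\ge4$. The class $\mathcal P(s,B)$ consists of the triples $(\lambda,F_1,F_0)$ such that $\lambda\le1-1/B$, $\int|x|\,dF_0\le B$, and for some $x_0\in\R$:
\begin{itemize}
\item[A1.] on $[x_0-1/B,x_0+1/B]$, the mixture $F$ has a density with values in $[1/B,B]$;
\item[A2.] $\lambda F_1([x_0-t,x_0+t])\le Bt^{s+1}$ for $0<t\le1/B$.
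\end{itemize}
\end{definition}
The point $x_0$ is unknown. The densities need not be continuous, and $F_1$ need not have any moment.

\begin{theorem}\label{th:rate}
There is a constant $C=C(s,B)$ such that, on $\mathcal P(s,B)$ and for all $\ell\ge1$,
\[0\le\lambda-\low_\ell\le C\ell^{-s}.\]
In particular, if two triples of $\mathcal P(s,B)$ have the same mixture $F$ and the same vector $\Lambda(F_0)$, then their proportions differ by at most $C\ell^{-s}$.
\end{theorem}
In any submodel of $\mathcal P(s,B)$, therefore, $\ell$ constraints determine $\lambda$ to within $C\ell^{-s}$, whatever the number of parameters. Both results are proved in Appendix \ref{app:rate}.

\subsection{The exact constant at an interior zero}
We use the following regularity assumption.
\begin{itemize}
\item[R.] $0<\lambda<1$. The distribution $F_0$ has a finite mean and is carried by an open interval $\mathcal X$, on which it has a positive, locally Lipschitz density $f_0$. Moreover $\lambda\,dF_1=\rho\,dF_0$ for a continuous function $\rho$ on $\mathcal X$.
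\end{itemize}
The density of $F$ is then $f=(w_0+\rho)f_0$. With $\hat\psi(z)=\int\psi(x)e^{-ixz}dx$, define
\begin{equation}
\kappa_s=\inf\left\{\frac{\int_\R|z|^s|\hat\psi(z)|^2dz}{\int_\R|\hat\psi(z)|^2dz}\;:\;0\ne\psi\in C_c^\infty((0,1);\mathbb C)\right\}.
\label{eq:kappa}
\end{equation}
This number is positive, because $|\hat\psi|^2\le\frac1{2\pi}\int|\hat\psi|^2$ everywhere. Wirtinger's inequality gives $\kappa_2=\pi^2$.

\begin{theorem}\label{th:exact}
Assume R. Suppose that $\rho(x)\sim a|x-x_0|^s$ as $x\to x_0\in\mathcal X$, with $a,s>0$, and that $\rho$ is bounded away from zero outside every neighborhood of $x_0$. Then
\[
\lim_{\ell\to\infty}\ell^s\,(\lambda-\low_\ell)=\kappa_s\,a\left(\frac{\sqrt{F_0(x_0)(1-F_0(x_0))}}{f_0(x_0)}\right)^s.
\]
\end{theorem}
The proof is in Appendix \ref{app:exact}, and its lower bound rests on the extremal set of Theorem \ref{th:sharp}. The limit depends on $F_0$ only through $F_0(x_0)$ and $f_0(x_0)$, so heavy tails cost nothing. The quantity in parentheses is the asymptotic standard deviation of the sample quantile at $x_0$.

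\subsection{The exact order at a zero in the tail}
Often $F_1$ is distinguished from $F_0$ by having a lighter tail. We state the result for the left tail; the right tail follows by reflection.
\begin{theorem}\label{th:tail}
Assume R, and put $q=Q_0'$ and $\rho_0=\rho\circ Q_0$. Suppose that:
\begin{itemize}
\item[T1.] $q$ is continuously differentiable and $\sup_{0<u<1}u(1-u)|q'(u)|/q(u)<\infty$;
\item[T2.] $q$ is regularly varying at $0$ with index greater than $-2$;
\item[T3.] $\rho_0(u)\asymp u^s$ as $u\to0$ for some $s>0$, and $\inf_{[\delta,1)}\rho_0>0$ for every $\delta\in(0,1)$.
\end{itemize}
Then $\lambda-\low_\ell\asymp\ell^{-2s}$ as $\ell\to\infty$.
\end{theorem}
Assumption T1 is the condition of \cite{CR}. Gaussian, lognormal and Weibull laws, and Pareto laws with finite mean, satisfy T1 and T2 at both ends. The proof is in Appendix \ref{app:tail}.

\section{Estimation of the proportion and optimality of L-moments}\label{sec:estim}
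Let $F_n$ be the empirical distribution of an i.i.d.\ sample $X_1,\dots,X_n$ from $F$. Following the principle of one-sided inference of \cite{Donoho}, we relax the condition $wG\le F$ by the amount that sampling error allows. For $\beta\in(0,1)$, put $e_n=2\sqrt{\log(32n^2/\beta)/n}$. Let $1-\hat\lambda$ be the supremum of the $w\in[0,1]$ for which some $G$ with $\Lambda(G)=m$ satisfies
\begin{equation}
\sqrt{wG(I)}\le\sqrt{F_n(I)}+e_n\quad\text{for every closed interval }I.
\label{eq:estim}
\end{equation}
This definition does not involve $s$, $B$ or $x_0$.

\begin{theorem}\label{th:estim}
For every $F$ and $n$, there is an event of probability at least $1-\beta$ on which, for all $\ell\ge1$, we have $\hat\lambda\le\low_\ell\le\lambda$. If $(\lambda,F_1,F_0)\in\mathcal P(s,B)$, then on the same event
\[
\lambda-\hat\lambda\le C(s,B)\left[\ell^{-s}+\left(\frac{\log(32n^2/\beta)}{n}\right)^{s/(2s+1)}\right].
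\]
\end{theorem}

\begin{theorem}\label{th:minimax}
Let $s>0$ and $B\ge4$. There are $c>0$ and $n_0$, depending only on $s$, with the following property. Let $\ell\ge1$ and $n\ge n_0$. Let $\mathcal S$ be any map from the distributions with finite mean to $\R^\ell$ that is continuous in total variation on the distributions carried by $[0,1]$. Then every estimator $\tilde\lambda=\tilde\lambda(X_1,\dots,X_n,\mathcal S(F_0))$ satisfies
\[
\sup_{\mathcal P(s,B)}\mathbb P\left(|\tilde\lambda-\lambda|\ge c\left[\ell^{-s}+\left(\frac{\log n}{n}\right)^{s/(2s+1)}\right]\right)\ge\frac14.
\]
\end{theorem}
The proofs are in Appendix \ref{app:estim}. The second term is the usual nonparametric rate, and it persists when $F_0$ is known to be uniform. What is new is the first term, which is the price of incomplete prior information. Over $\mathcal P(s,B)$, a number of L-moments of order $(n/\log n)^{1/(2s+1)}$ gives the same rate as complete knowledge of $F_0$, and no continuous summary with a smaller order of dimension does.

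\section{Comparison with moment constraints}\label{sec:moments}
\subsection{Gaussian, lognormal and exponential components}
Define $\low_\ell^{\rm mom}$ like $\low_\ell$, with the constraints $\int x^jdG=\int x^jdF_0$ for $1\le j\le\ell$.
\begin{proposition}\label{prop:moments}
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem \ref{th:exact}, if $F_0$ is Gaussian, then $\lambda-\low_\ell^{\rm mom}\ge c\,\ell^{-s/2}$ for all $\ell$.
\item Under the same assumptions, if $F_0$ is lognormal, then $\lambda-\low_\ell^{\rm mom}\ge c$ for all $\ell$.
\item If $0<\lambda<1$ and $F_1$, $F_0$ are exponential with rates $3/2$ and $1/2$, then $\lambda-\low_\ell\asymp\ell^{-4}$, whereas $\lambda-\low_\ell^{\rm mom}\le\lambda3^{-\ell}$.
\end{enumerate}
\end{proposition}
The proof is in Appendix \ref{app:moments}. The mixture in (iii) is that of Example 3.1 in \cite{AM}.

\begin{example}
Let $F_0$ be standard Gaussian and let $F_1$ have density $x^2f_0(x)$. Then $\lambda-\low_\ell\sim\pi^3\lambda/(2\ell^2)$. To reach the same accuracy with ordinary moments, one needs at least a constant times $\ell^2$ of them.
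\end{example}

\subsection{Conclusions}
L-moment constraints on one component remain informative when the parametric assumption on the other is removed. They give a sharp lower bound on $\lambda$ through $\ell$ equations with a unique solution, and over $\mathcal P(s,B)$ they are a rate-optimal summary of $F_0$. In our examples their advantage over moments lies in the bulk of the distribution and not in the tail. This comparison concerns identification and leaves sampling error aside. The rates were obtained for a known vector $m$. We have not studied rates for an unknown $\alpha$, nor the numerical solution of (\ref{eq:estim}).

\section{Appendix: Proofs}
\subsection{Proof of Theorems \ref{th:sharp} and \ref{th:components}}\label{app:sharp}
Say that a continuous function on $\R$ has at most $k$ pieces if it is monotone on each of at most $k$ consecutive closed intervals covering $\R$.

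\begin{lemma}\label{lem:cross}
Suppose that $\Lambda(G)=\Lambda(\tilde G)$. Let $H$ be a continuous function that vanishes at $\pm\infty$, has everywhere the same sign as $G-\tilde G$, and has at most $\ell+1$ pieces. Then $G=\tilde G$.
\end{lemma}
\begin{proof}
Suppose that $G\ne\tilde G$, and put $D=Q_G-Q_{\tilde G}$. If $D$ had fewer than $\ell$ sign changes, some nonzero polynomial $P$ of degree less than $\ell$ would satisfy $PD\ge0$, contrary to (\ref{eq:orth}). So $D$ has strictly alternating signs at some points $u_1<\dots<u_{\ell+1}$.

The midpoints $y_i=(Q_G(u_i)+Q_{\tilde G}(u_i))/2$ are nondecreasing. If $D(u_i)<0$, then $G(y_i)\ge u_i>\tilde G(y_i)$, and symmetrically if $D(u_i)>0$. Hence $H$ has strictly alternating signs at $y_1<\dots<y_{\ell+1}$. Its $\ell+2$ increments between the points $-\infty,y_1,\dots,y_{\ell+1},+\infty$ also alternate strictly. This requires at least $\ell+2$ pieces.
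\end{proof}

Let $\mathcal C$ be the convex set of measurable $g:\R\to[0,1]$ with $w_g=\int g\,dF>0$, and put $dG_g=g\,dF/w_g$. The pairs with $wG\le F$ are exactly the pairs $(w_g,G_g)$. If $g,\tilde g\in\mathcal C$, $h=\tilde g-g$ and $0\le\tau\le1$, then
\[
G_{g+\tau h}(x)-G_g(x)=\frac{\tau}{w_{g+\tau h}}\int\left(\ind{y\le x}-G_g(x)\right)h(y)\,dF(y).
\]
The last integral is bounded in absolute value by the integrable function $2F(x)(1-F(x))/w_g$. By (\ref{eq:fubini}), for any polynomial $P$ and uniformly in $h$ as $\tau\to0$,
\begin{equation}
\int_0^1P\,(Q_{G_{g+\tau h}}-Q_{G_g})\,du=\tau\int\varphi_P\,h\,dF+O(\tau^2),
\label{eq:deriv}
\end{equation}
where
\[
\varphi_P(y)=\frac1{w_g}\int_\R\left(G_g(x)-\ind{y\le x}\right)P(G_g(x))\,dx,\qquad \varphi_P'=\frac{P(G_g)}{w_g}.
\]
We need a standard multiplier rule, whose short proof we include.

\begin{lemma}\label{lem:mult}
Let $\Phi=(\Phi_0,\dots,\Phi_k):\mathcal C\to\R^{k+1}$ be continuous on finite-dimensional simplices. Suppose that $\Phi(g+\tau h)=\Phi(g)+\tau\Phi'h+o(\tau)$ uniformly in $h\in\mathcal C-g$, with $\Phi'$ linear. Suppose that $g$ is a local maximizer in $L^1(F)$ of $\Phi_0$ for fixed values of $\Phi_1,\dots,\Phi_k$. Then there is $\xi\ne0$ with $\xi_0\ge0$ and $\xi^t\Phi'h\le0$ for all $h\in\mathcal C-g$.
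\end{lemma}
\begin{proof}
Let $\mathbf e=(1,0,\dots,0)$. The convex set $\{\Phi'h-\sigma\mathbf e:h\in\mathcal C-g,\ \sigma\ge0\}$ contains $0$. If $0$ is not an interior point, a supporting hyperplane provides $\xi$. Otherwise, on a simplex with $0$ in its interior, there are affine maps $h(y)\in\mathcal C-g$ and $\sigma(y)\ge0$ with $\Phi'h(y)-\sigma(y)\mathbf e=y$. The continuous maps
\[y\mapsto\tau^{-1}\left[\Phi(g+\tau h(y))-\Phi(g)\right]-\sigma(y)\mathbf e\]
converge uniformly to the identity. By Brouwer's theorem they take the value $\delta\mathbf e$, for a fixed small $\delta>0$ and all small $\tau$. This contradicts local maximality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\emph{A maximizer exists.} Take $g_k\in\mathcal C$ with $\Lambda(G_{g_k})=m$ and $w_{g_k}\to1-\low_\ell>0$. A subsequence converges weakly in $L^2(F)$ to some $g\in\mathcal C$. Along it $G_{g_k}\to G_g$ pointwise, and $|G_{g_k}-G_g|\le C\min(F,1-F)$. By (\ref{eq:fubini}) and dominated convergence, $\Lambda(G_g)=m$. Also $w_g=1-\low_\ell$.

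\emph{Every local maximizer has at most $\ell$ cuts.} Let $g$ be a local maximizer, and apply Lemma \ref{lem:mult} to $\Phi=(w_g,\Lambda(G_g))$. By (\ref{eq:deriv}), there are $\xi_0\ge0$ and a polynomial $P$ of degree less than $\ell$, not both zero, such that $\varphi=\xi_0+\varphi_P$ satisfies $\int\varphi(\tilde g-g)\,dF\le0$ for all $\tilde g\in\mathcal C$. Thus, $F$-almost everywhere, $g=1$ on $\{\varphi>0\}$ and $g=0$ on $\{\varphi<0\}$. If $P=0$, then $g=1$.

Suppose that $P\ne0$. The set $\{y:P(G_g(y))=0\}$ is $G_g$-null, because $G_g$ is continuous. The zeros of $\varphi$ outside this set are isolated. Hence $\{\varphi=0\}$ is $G_g$-null, which means that $g=0$ there $F$-almost everywhere. So $g=\ind{\varphi>0}$. Since $G_g$ is monotone and $P$ has at most $\ell-1$ zeros, $\varphi$ has at most $\ell$ pieces. The function $\ind{\varphi>0}$ is monotone on each of them. Up to finitely many points, $\{\varphi>0\}$ therefore has at most $\ell$ cuts.

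\emph{Every solution of (\ref{eq:cuts}) is the unique global maximizer.} Let $A$ have at most $\ell$ cuts and solve (\ref{eq:cuts}). Let $(w,G)$ be admissible with $w\ge F(A)$. Then $G\le F/F(A)$, so $H=G-F_A$ is nonincreasing on the intervals of $A$ and nondecreasing on the others. It has at most $\ell+1$ pieces, and Lemma \ref{lem:cross} gives $G=F_A$. Finally $w=wG(A)\le F(A)$.

These three facts prove (i), (iii) and the assertions of (ii) about the endpoint. To complete (ii), note that an admissible pair remains admissible when $w$ is decreased.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:components}]
(i) A maximizer $g$ exists by the same compactness argument. Apply Lemma \ref{lem:mult} to $\Phi=(\int_{-\infty}^xg\,dF,\,w_g,\,\Lambda(G_g))$. Now $\varphi(y)=\xi_0\ind{y\le x}+\xi_1+\varphi_P(y)$, with $\xi_0\ge0$.

If $P\ne0$, we obtain $g=\ind{\varphi>0}$ as before. Splitting at $x$ leaves at most $\ell+1$ intervals of monotonicity and one jump, hence at most $\ell+2$ cuts. Suppose that $P=0$. If both $\xi_0+\xi_1$ and $\xi_1$ are nonzero, $g$ is the indicator of a set with at most one cut. If $\xi_1=0$, then $\xi_0>0$ and $G_g(x)=F(x)/w$. If $\xi_0+\xi_1=0$, then $\xi_1<0$ and $G_g(x)=1$.

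(ii) Let $G\in\mathcal G_w$ and $H=G-F_E$. This function is nonincreasing on the intervals of $E$ and nondecreasing on the others, which gives at most $\ell+3$ alternating pieces. Suppose that $H(x)>0$. Then $H\ge H(x)$ on the two pieces adjacent to $x$, and these are bounded because $H(\pm\infty)=0$. Replace $H$ on their union by its affine interpolant. The sign is unchanged, and the new piece merges with one of its neighbors. At most $\ell+1$ pieces remain, so Lemma \ref{lem:cross} gives $G=F_E$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit} and Theorem \ref{th:rate}}\label{app:rate}
\begin{proof}[Proof of Proposition \ref{prop:limit}]
By monotonicity and (\ref{eq:L1}), the functions $u(1-u)Q_{G_\ell}(u)$, $\ell\ge2$, are uniformly bounded. By Helly's theorem, every subsequence of $Q_{G_\ell}$ has a further subsequence converging pointwise to some $Q$. By (\ref{eq:orth}) and dominated convergence, $u(1-u)(Q-Q_0)$ is orthogonal to all polynomials. So $Q=Q_0$ almost everywhere, and $G_\ell\to F_0$ weakly.

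Clearly $1-\low_\ell$ is nonincreasing, with a limit $w_\infty\ge\sup\{w:wF_0\le F\}$. Taking weak limits in admissible pairs whose weights tend to $w_\infty$ gives $w_\infty F_0\le F$.
\end{proof}

For odd $k$, let $Z_k(y)=\sin(k\arcsin y)/(ky)$. Up to sign, the numerator is the Chebyshev polynomial of degree $k$. So $Z_k$ is an even polynomial of degree $k-1$, and
\begin{equation}
|Z_k(y)|\le\min\left(1,\frac1{k|y|}\right)\ \text{ for }|y|\le1,\qquad Z_k(y)\ge\frac2\pi\ \text{ for }|y|\le\frac1k.
\label{eq:Z}
\end{equation}
The next lemma is the main estimate. Theorem \ref{th:rate} follows from it by taking $\tau=0$ and $t=C/\ell$; bounded values of $\ell$ are covered by enlarging the constant.

\begin{lemma}\label{lem:key}
There are positive constants $C$ and $t_1$, depending only on $(s,B)$, with the following property. Let $(\lambda,F_1,F_0)\in\mathcal P(s,B)$ and $u_0=F_0(x_0)$. Let $\Lambda(G)=\Lambda(F_0)$, $w_0\le w\le1$ and $\tau\ge0$. Suppose that
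\begin{equation}
wG(I)\le F(I)+4Bt^{s+1}
\label{eq:slack}
\end{equation}
whenever $\tau\le t\le1/B$ and $I\subset[x_0-t,x_0+t]$ is a closed interval. Then, for $\max(\tau,C/\ell)\le t\le t_1$,
\[
w-w_0\le Ct^s,\qquad\sup_{|u-u_0|\le t}|Q_G(u)-Q_0(u)|\le Ct^{s+1}.
\]
\end{lemma}
\begin{proof}
Put $\eps=w-w_0$ and $D=Q_G-Q_0$. We may assume $\ell\ge2$, so that $\int|D|\le4B$ by (\ref{eq:L1}). By A1, $F_0$ is continuous on $[x_0-1/B,x_0+1/B]$. By A1 and A2, for small $t$ it gives mass at least $t/(2B)$ to each of $[x_0-t,x_0]$ and $[x_0,x_0+t]$. Hence there is $t_*=t_*(s,B)\le1/(7B^2)$ such that $[u_0-3t_*,u_0+3t_*]\subset(0,1)$ and $|Q_0(u)-x_0|\le2B|u-u_0|$ on this interval. Let $t>0$ satisfy $\tau\le t\le t_*$.

\emph{Step 1: a positive value of $D$ propagates to the right.} Let $u<v$ lie in $[u_0-3t,u_0+3t]$, with $D(u)\ge0$. Put $y=\min(D(u),t)$ and $z=D(v)$. We claim that
\begin{equation}
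z\ge c\,\big(y+\eps(v-u)\big)-Ct^{s+1}.
\label{eq:propagate}
\end{equation}
This is clear if $z>t$, since $y+\eps(v-u)\le7t$. Suppose that $z\le t$, and put $a=Q_0(u)$ and $b=Q_0(v)$. The interval $[a+y,b+z]$ contains $[Q_G(u),Q_G(v)]$, so its $G$-mass is at least $v-u$. It lies within $7Bt$ of $x_0$. By (\ref{eq:slack}) and A2,
\[
w(v-u)\le F(b+z)-F(a+y)+Ct^{s+1},\qquad F(b)-F(a)\le w_0(v-u)+Ct^{s+1}.
\]
Adding these and using A1, we obtain $F(b+z)-F(b)\ge y/B+\eps(v-u)-Ct^{s+1}$. The left side is $z$ times a number in $[1/B,B]$, which proves (\ref{eq:propagate}).

In the same way, a negative value of $D$ propagates to the left. Now fix $u$ with $|u-u_0|\le t$, and put $Y=\min(|D(u)|,t)+\eps t$. We have shown that, for a sign $\sigma$ and for $J$ equal to $[u_0+2t,u_0+3t]$ or $[u_0-3t,u_0-2t]$,
\begin{equation}
\sigma D\ge cY-Ct^{s+1}\quad\text{on }J.
\label{eq:onJ}
\end{equation}

\emph{Step 2: testing against a polynomial concentrated on $J$.} Fix an integer $N$ with $2N>s+2$. Let $R\ge2$ be chosen later, and suppose that $t\ge4NR/\ell$. Take an odd $k\in[R/t,R/t+2]$, and put $P(v)=Z_k(v-v_J)^{2N}$, where $v_J$ is the center of $J$. The degree of $P$ is less than $\ell$, so $\int PD=0$.

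By (\ref{eq:Z}), $\int_JP\ge c/k$, and $P(v)\le C[k\max(t,|v-u_0|)]^{-2N}$ outside $J$. Therefore (\ref{eq:onJ}) gives
\[
Y\le Ct^{s+1}+Ck^{1-2N}\int_0^1\frac{|D(v)|\,dv}{\max(t,|v-u_0|)^{2N}}.
\]
Define the continuous nonincreasing function
\[S(t)=\sup_{r\ge t}\;r^{-s-2}\int_{|v-u_0|\le r}|D(v)|\,dv,\]
where $D$ is extended by zero outside $(0,1)$. A dyadic decomposition bounds the integral in the estimate for $Y$ by $CS(t)t^{s+2-2N}$. Thus, with $C_1=C_1(s,B)$ independent of $R$,
\begin{equation}
\min(|D(u)|,t)+\eps t\le C_1\left(1+S(t)R^{1-2N}\right)t^{s+1}\quad\text{for }|u-u_0|\le t.
\label{eq:boot}
\end{equation}

\emph{Step 3: descending through the scales.} Choose, in this order, $t_1\le t_*$ with $2C_1t_1^s<1$, then $S_1=\max(4Bt_1^{-s-2},4C_1)$, and then $R\ge2$ with $2S_1R^{1-2N}\le1$. Put $t_0=\max(\tau,4NR/\ell)$, and assume that $t_0\le t_1$. We have $S(t_1)\le S_1$.

Suppose that $S(t)\le2S_1$ for some $t\in[t_0,t_1]$. At every scale $r\in[t,t_1]$, the right side of (\ref{eq:boot}) is then at most $2C_1r^{s+1}<r$. So $|D|\le2C_1r^{s+1}$ on $|u-u_0|\le r$, and it follows that $S(t)\le S_1$. By continuity, $S\le S_1$ on all of $[t_0,t_1]$. Both conclusions now follow from (\ref{eq:boot}).
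\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}
Put $u_0=F_0(x_0)$ and $\sigma=\sqrt{u_0(1-u_0)}$. We use the substitution $u=\sin^2(\theta/2)$, which identifies polynomials in $u$ with even trigonometric polynomials of the same degree. Let $\theta_0\in(0,\pi)$ correspond to $u_0$. At this point $du/d\theta=\sigma$.

\begin{lemma}\label{lem:toeplitz}
Let $\eta>0$. Let $K_\ell$ be polynomials of degree at most $\ell$, nonnegative on $[0,1]$, with $\int_0^1K_\ell=1$. Then
\[\liminf_{\ell\to\infty}\;\ell^s\int_0^1K_\ell(u)\min(|u-u_0|,\eta)^s\,du\ge\kappa_s\sigma^s.\]
\end{lemma}
\begin{proof}
Passing to a subsequence, we may assume that the integrals tend to zero. Then $K_\ell\,du$ converges weakly to the point mass at $u_0$. Fix an integer $N$ with $2N>s+1$. For $M\ge1$, $p\in\{0,s\}$ and $0<u<1$, put
\[
h(\theta)=\sin\theta\left(\frac{\cos\theta-\cos\theta_0}{\theta-\theta_0}\right)^N\frac{\sin(M(\theta-\theta_0))}{M(\theta-\theta_0)},\qquad
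\Psi_p(u)=\sum_{\theta\in\R:\ \sin^2(\theta/2)=u}\frac{2h(\theta)^2|\theta-\theta_0|^p}{|\sin\theta|}.
\]
The function $\Psi_0$ is bounded and continuous, and $b=\Psi_0(u_0)=2\sin^{2N+1}\theta_0$ does not depend on $M$. As $u\to u_0$, the terms other than the one near $\theta_0$ contribute $O(|u-u_0|^{2N})$. So $\Psi_s(u)\le(b+o(1))\sigma^{-s}|u-u_0|^s$, uniformly in $M$. Outside any neighborhood of $u_0$ we have $\Psi_s=O(M^{-2})$. Given $\delta>0$, we can therefore fix $M$ so that
\begin{equation}
\Psi_s(u)\le(1+\delta)\,b\,\sigma^{-s}\min(|u-u_0|,\eta)^s\quad\text{on }(0,1).
\label{eq:Psi}
\end{equation}

By the Fej\'er--Riesz theorem, $K_\ell(\sin^2(\theta/2))=|\sum_{j=0}^\ell c_je^{-ij\theta}|^2$. By the Paley--Wiener theorem, $h(\theta)\sum_jc_je^{-ij\theta}=\hat g(\theta)$ for some $g\in L^2$ supported in an interval of length $\ell+2(N+M+1)$. Modulating, mollifying and rescaling $g$, we deduce from (\ref{eq:kappa}) that
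\[
\int_\R|\theta-\theta_0|^s|\hat g|^2d\theta\ge\kappa_s\,(\ell+2N+2M+3)^{-s}\int_\R|\hat g|^2d\theta.
\]
The two integrals equal $\int_0^1K_\ell\Psi_s$ and $\int_0^1K_\ell\Psi_0$, and the second tends to $b$. Apply (\ref{eq:Psi}) and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
\emph{Step 1: a local expansion.} The triple belongs to $\mathcal P(s,B)$ for some $B$. Let $(w,G)$ be admissible with $\eps=w-w_0\ge0$. Put $q=Q_0'=1/f_0(Q_0)$ and
\[
E(u)=q(u)-\frac{w}{f(Q_G(u))},\qquad a_1=\frac{a}{f_0(x_0)^s},\qquad c_0=\frac1{w_0f_0(x_0)}.
\]
Let $t=|u-u_0|+1/\ell$ tend to zero. Lemma \ref{lem:key} gives $\eps=O(t^s)$ and $Q_G(u)-Q_0(u)=O(t^{s+1})$, uniformly in $(w,G)$. Hence $f_0(Q_0(u))/f_0(Q_G(u))=1+O(t^{s+1})$ and $\rho(Q_G(u))=a_1|u-u_0|^s+o(t^s)$. Since $f=(w_0+\rho)f_0$,
\[E(u)=c_0\left(a_1|u-u_0|^s-\eps+o(t^s)\right).\]
So for every $\delta\in(0,1)$ there is an interval $U=[u_0-\eta,u_0+\eta]$ such that, for large $\ell$,
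\begin{equation}
\left|E(u)/c_0-a_1|u-u_0|^s+\eps\right|\le\delta\left(a_1|u-u_0|^s+\ell^{-s}\right)\quad\text{on }U.
\label{eq:expansion}
\end{equation}

\emph{Step 2: the upper bound.} Since $F(Q_G(v))-F(Q_G(u))\ge w(v-u)$ for $u<v$, we have $Q_G'\ge w/f(Q_G)$ almost everywhere. Let $K$ be a polynomial of degree at most $\ell$, nonnegative on $[0,1]$, with $K(0)=K(1)=0$. Integration by parts and (\ref{eq:orth}) give $\int Kq\,du=\int K\,dQ_G\ge\int_UKQ_G'\,du$. Thus $\int_UKE+\int_{U^c}Kq\ge0$, and (\ref{eq:expansion}) yields
\begin{equation}
\eps\le(1+\delta)a_1\frac{\int_UK|u-u_0|^s}{\int_UK}+\delta\ell^{-s}+\frac{\int_{U^c}Kq}{c_0\int_UK}.
\label{eq:upper}
\end{equation}
Take $\psi$ as in (\ref{eq:kappa}), and set
\[
W(\theta)=\Big|\frac1\ell\sum_{j=1}^{\ell-1}\psi(j/\ell)e^{-ij\theta}\Big|^2,\qquad K(u)=u(1-u)\left[W(\theta-\theta_0)+W(-\theta-\theta_0)\right].
\]
The bracket is an even trigonometric polynomial of degree at most $\ell-2$, so $K$ is allowed. By Poisson summation, $W(\theta)=|\hat\psi(\ell\theta)|^2+O(\ell^{-N})$ on $[-\pi,\pi]$ for every $N$. Hence $\int_UK\asymp1/\ell$. Since $\int u(1-u)q=\Lambda_2(F_0)<\infty$, the last term of (\ref{eq:upper}) is $O(\ell^{-N})$ for every $N$. The substitution $z=\ell(\theta-\theta_0)$ shows that $\ell^s$ times the first ratio tends to $\sigma^s\int|z|^s|\hat\psi|^2/\int|\hat\psi|^2$. Letting $\delta\to0$ and optimizing over $\psi$ gives
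\[\limsup_{\ell\to\infty}\ell^s(\lambda-\low_\ell)\le\kappa_sa_1\sigma^s.\]

\emph{Step 3: the lower bound on a compact interval.} Assume in this step that $\mathcal X=(x_-,x_+)$ is bounded, and that $f_0$ and $\rho$ extend continuously to its closure, with $f_0>0$ there. Let $(w,G)=(F(A),F_A)$ be the pair of Theorem \ref{th:sharp}. On $[0,1]$, define
\[\nu=dQ_G+(Q_G(0+)-x_-)\,\delta_0+(x_+-Q_G(1-))\,\delta_1,\]
where $\delta_0$ and $\delta_1$ are point masses. This measure is $w\,du/f(Q_G(u))$ plus one atom for each interval of $\mathcal X\setminus A$. An atom at a point $u_j\in(0,1)$ uses two cuts, and an atom at $0$ or $1$ uses one.

Let $K$ be the product, over these atoms, of the factors $(u-u_j)^2$, $u$ and $1-u$ respectively, normalized so that $\int_0^1K=1$. It is nonnegative, has degree at most $\ell$, and vanishes at every atom. By (\ref{eq:orth}),
\[\int K\,d\nu=K(1)x_+-K(0)x_--\int K'Q_G\,du=\int Kq\,du.\]
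In other words, $\int_0^1KE=0$.

By Proposition \ref{prop:limit} and monotonicity, $Q_G\to Q_0$ uniformly as $\ell\to\infty$, and by Theorem \ref{th:rate}, $w\to w_0$. So $E$ converges uniformly to $q\rho(Q_0)/(w_0+\rho(Q_0))$, which is bounded away from zero outside $U$. Together with (\ref{eq:expansion}), this gives $\eta'>0$ such that, for large $\ell$,
\[E(u)/c_0\ge(1-\delta)a_1\min(|u-u_0|,\eta')^s-\eps-\delta\ell^{-s}\quad\text{on }(0,1).\]
Integrate against $K$, apply Lemma \ref{lem:toeplitz}, and let $\delta\to0$. We obtain $\liminf\ell^s\eps\ge\kappa_sa_1\sigma^s$.

\emph{Step 4: the general case.} Let $I=[x_-,x_+]\subset\mathcal X$ contain $x_0$ in its interior. Put $u_\pm=F_0(x_\pm)$, $p=F_0(I)$ and $p'=F(I)$. Then $dF_I=(p/p')(w_0+\rho)\,d(F_0)_I$, and Step 3 applies to this conditioned mixture. Let $(\tilde w,\tilde G)$ be its extremal pair, and set
\[w=\tilde wp'/p,\qquad G=\ind{I^c}F_0+p\,\tilde G.\]
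The difference $Q_G-Q_0$ vanishes outside $[u_-,u_+]$. Inside, it is $Q_{\tilde G}-Q_{(F_0)_I}$ after an affine change of variable. So $\Lambda(G)=\Lambda(F_0)$ by (\ref{eq:orth}). The inequality $wG\le F$ holds on $I$ by construction. It holds on $I^c$ for large $\ell$, because $w\to w_0$ and $\rho$ is bounded away from zero there. Thus $(w,G)$ is admissible, and Step 3 gives
\[\liminf_{\ell\to\infty}\ell^s(\lambda-\low_\ell)\ge\kappa_sa_1\left[(u_0-u_-)(u_+-u_0)\right]^{s/2}.\]
Let $I$ increase to $\mathcal X$.
\end{proof}

\subsection{Proof of Theorem \ref{th:tail}}\label{app:tail}
The lower bound uses a localized reproducing kernel, in the spirit of \cite{PX}. We give a direct construction.

\begin{lemma}\label{lem:kernel}
Let $M\ge1$ be an integer, $\ell\ge2M+2$ and $\delta=\ell^{-2}$. There is a kernel $\mathcal K(u,u')$, defined for $0<u<1$ and $0<u'\le2\delta$, such that $\int_0^1P(u)\mathcal K(u,u')\,du=P(u')$ for every polynomial $P$ of degree less than $\ell$, and
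\[|\mathcal K|+u(1-u)|\partial_u\mathcal K|\le C_M\,\delta^{-1}(1-u)^M\min(u/\delta,\delta/u)^M.\]
\end{lemma}
\begin{proof}
Take an even $\omega\in C_c^\infty((-3,3))$ equal to $1$ on $[-2,2]$, and put $V(\theta)=\sum_k\omega(k/\ell)e^{ik\theta}$. Convolution with $V/(2\pi)$ reproduces trigonometric polynomials of degree at most $2\ell$. By Poisson summation, $|V|+|V'|/\ell\le C_N\ell(1+\ell|\theta|)^{-N}$ on $[-\pi,\pi]$ for every $N$.

The nodes $\theta_j=(2j+1)\pi/(4\ell)$, $-2\ell\le j<2\ell$, satisfy $|\sin\theta_j|\ge1/(2\ell)$. With equal weights they integrate exactly the trigonometric polynomials of degree less than $4\ell$. Put
\[k(\theta,\theta')=\frac{\sin^{2M+2}\theta}{8\pi\ell}\sum_j\frac{V(\theta'-\theta_j)V(\theta_j-\theta)}{\sin^{2M+2}\theta_j}.\]
If $p$ is a trigonometric polynomial of degree less than $\ell$, then
\[\int_{-\pi}^\pi k(\theta,\theta')p(\theta)\,d\theta=\frac1{4\ell}\sum_jV(\theta'-\theta_j)p(\theta_j)=p(\theta').\]
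For $|\theta'|\le C/\ell$ and $|\theta|\le\pi$, the decay of $V$ gives, for every $N$,
\[|k|+|\sin\theta\;\partial_\theta k|\le C_{M,N}\,\ell\,|\ell\sin\theta|^{2M+2}(1+\ell|\theta|)^{-N}.\]
For $u=\sin^2(\theta/2)$ and $u'=\sin^2(\theta'/2)$ with $\theta,\theta'\in(0,\pi)$, set $\mathcal K(u,u')=2[k(\theta,\theta')+k(-\theta,\theta')]/\sin\theta$. The reproducing property follows from $du=\frac12\sin\theta\,d\theta$. The bound follows, with $N=4M+1$, from $(\ell\sin\theta)^2=4u(1-u)/\delta$, $(\ell\theta)^2\ge4u/\delta$ and $u(1-u)\partial_u=\frac12\sin\theta\,\partial_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tail}]
By T2 and Karamata's theorem, $\int_0^\delta uq(u)\,du\asymp\delta^2q(\delta)$ as $\delta\to0$.

\emph{Upper bound.} Let $(w,G)$ be admissible with $\eps=w-w_0\ge0$. Put $D=Q_G-Q_0$, and write $Q_G(u)=Q_0(v)$. By T3,
\[wu\le F(Q_0(v))=w_0v+\int_0^v\rho_0\le w_0v+Cv^{1+s}.\]
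Hence $v\ge cu$ and $\min(v,2u)\ge u(1+\eps-Cu^s)$. For $u\le1/4$, T1 shows that $q$ is comparable to $q(u)$ on $[cu,2u]$. Therefore
\[D(u)\ge uq(u)\,(c\eps-Cu^s)\quad\text{for }u\le1/4.\]
Take $P(u)=Z_k(\sqrt u)^{2N}$, where $N$ is large and fixed and $k$ is the largest odd integer with $N(k-1)<\ell$. Put $\delta=k^{-2}\asymp\ell^{-2}$. By (\ref{eq:Z}), $P\ge c$ on $[0,\delta]$ and $0\le P\le\min(1,(\delta/u)^N)$. Since $\int PD=0$ and $\int|D|\le C$,
\[c\,\eps\,\delta^2q(\delta)\le C\int_0^{1/4}P(u)\,u^{1+s}q(u)\,du+C\delta^N\le C\delta^{2+s}q(\delta).\]
The last inequality holds for $N$ large, by regular variation. Thus $\eps\le C\ell^{-2s}$.

\emph{Lower bound.} We thin the extreme tail of $F_0$ and then restore the L-moments. Let $\delta=\ell^{-2}$ with $\ell$ large, and let $e>0$ be small. The constants below do not depend on $e$. Take a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
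\[D_0(u)=\chi(u/\delta)\left[Q_0((1+e)u)-Q_0(u)\right],\qquad\Gamma(u)=\int_0^{2\delta}\mathcal K(u,u')D_0(u')\,du',\]
with $D_0=0$ on $[2\delta,1)$. For a function $h$ on $(0,1)$, write
\[[h](u)=\frac{|h(u)|}{u(1-u)q(u)}+\frac{|h'(u)|}{q(u)}.\]
By T1, $[D_0]\le Ce$, and hence $\int|D_0|\le Ce\delta^2q(\delta)$. By T1 again, there is $b>0$ such that $q(\delta)/q(u)\le C(1-u)^{-b}\max(u/\delta,\delta/u)^b$. Lemma \ref{lem:kernel} with $M\ge b+2$ then gives
\[[\Gamma](u)\le Ce\min(1,u/\delta).\]
For small $e$, the function $Q=Q_0+D_0-\Gamma$ is therefore increasing and integrable. It is the quantile function of some $G$. Since $D_0-\Gamma$ is orthogonal to the polynomials of degree less than $\ell$, we have $\Lambda(G)=\Lambda(F_0)$.

By T1 and the bounds above, $Q(u)=Q_0(v(u))$ with $|v(u)-u|\le Ce\,u(1-u)$, and
\[v'(u)=Q'(u)/q(v(u))=1+O(e)\quad\text{on }(0,1).\]
For $u\le\delta$ we have $Q(u)=Q_0((1+e)u)-\Gamma(u)$. There the same computation gives $v(u)=(1+e)u+O(eu^2/\delta)$ and $v'(u)=1+e+O(eu/\delta)$.

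The map $v$ is an increasing bijection of $(0,1)$, and $dG/dF_0$ equals $1/v'(u)$ at the point $Q(u)$. So $wG\le F$ holds as soon as
\[w\le\big(w_0+\rho_0(v(u))\big)\,v'(u)\quad\text{for all }u.\]
For $u\le c_1\delta$, with $c_1$ small, the right side is at least $w_0(1+e/2)$. For $u\ge c_1\delta$, T3 shows that it is at least $w_0+c_2\delta^s-Ce$. With $e=c_3\delta^s$ and $c_3$ small, the pair $(w_0(1+e/2),G)$ is admissible. Hence $\lambda-\low_\ell\ge c\,\ell^{-2s}$.
\end{proof}

\subsection{Proof of Theorems \ref{th:estim} and \ref{th:minimax}}\label{app:estim}
\begin{proof}[Proof of Theorem \ref{th:estim}]
We use the relative deviation inequalities of Vapnik and Chervonenkis, see \citet[Theorem 5.1]{BBL}. For a class of sets with shatter coefficient $S(\cdot)$, each of the events
\[\sup_I\frac{F(I)-F_n(I)}{\sqrt{F(I)}}>e,\qquad\sup_I\frac{F_n(I)-F(I)}{\sqrt{F_n(I)}}>e\]
has probability at most $4S(2n)\exp(-ne^2/4)$. For intervals, $S(2n)=2n^2+n+1\le4n^2$. So, with probability at least $1-\beta$, we have $|\sqrt{F(I)}-\sqrt{F_n(I)}|\le e_n$ for all $I$.

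On this event every admissible pair satisfies (\ref{eq:estim}), and hence $\hat\lambda\le\low_\ell$. Now suppose that the triple is in $\mathcal P(s,B)$, and let $(w,G)$ satisfy (\ref{eq:estim}) with $\Lambda(G)=m$ and $w\ge w_0$. Put $\tau=e_n^{2/(2s+1)}$. If $\tau\le t\le1/B$ and $I\subset[x_0-t,x_0+t]$, then
\[wG(I)\le\left(\sqrt{F(I)}+2e_n\right)^2\le F(I)+4e_n\sqrt{2Bt}+4e_n^2\le F(I)+4Bt^{s+1}.\]
Apply Lemma \ref{lem:key} with $t=\max(\tau,C/\ell)$. If this number exceeds $t_1$, the claimed bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
It suffices to obtain each of the two terms separately. For an integer $k\ge1$, put $h=1/(4k)$ and $d=(h/2)^s/4$. Divide $[\frac14,\frac34]$ into $2k$ cells of length $h$. Let $\zeta_j$ equal $1$ on cell $2j-1$, $-1$ on cell $2j$, and $0$ elsewhere.

A triple belongs to $\mathcal P(s,4)\subset\mathcal P(s,B)$ if it has the following properties: $\lambda\le\frac34$; $F_0$ is carried by $[0,1]$; on $[0,1]$ the density of $F$ lies in $[\frac14,4]$; and on $[0,1]$ the density of $\lambda F_1$ is at most $2d$ and vanishes on one cell. Indeed, take $x_0$ at the center of that cell. The mass in A2 is zero for $t\le h/2$, and at most $4dt\le t^{s+1}$ otherwise.

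\emph{The term in $\ell$.} As in \cite{DHM}, we use the Borsuk--Ulam theorem. Take $k=\ell+1$. For $a\in\R^{\ell+1}$ with $\|a\|_\infty=1$, consider the density $p_a=1+d\sum_ja_j\zeta_j$ on $[0,1]$. There is such an $a$ with $\mathcal S(p_a)=\mathcal S(p_{-a})$.

Put $w=\frac12$ and $w'=\frac{1+d}2$. Let $F$ have density $\max(wp_a,w'p_{-a})\in[\frac38,\frac{25}{32}]$ on $[0,1]$, with its remaining mass uniform on $[2,3]$. We have $|wp_a-w'p_{-a}|\le2d$. Since $|a_j|=1$ for some $j$, each of the two terms attains the maximum on a whole cell. So $F$ has two decompositions in $\mathcal P(s,4)$, with the same value of $\mathcal S(F_0)$ and with proportions differing by $d/2$. Under one of them, $|\tilde\lambda-\lambda|\ge d/4\ge c\ell^{-s}$ with probability at least $\frac12$.

\emph{The term in $n$.} This is a standard testing argument, see \cite{Tsybakov}. Let $F_0$ be uniform on $[0,1]$. Let $F^{(0)}$ have density $\frac12$ on $[0,1]\cup[2,3]$, with $\lambda=\frac12$. For $1\le j\le k$, let $dF^{(j)}=(1+d\zeta_j)\,dF^{(0)}$, with $\lambda=\frac{1+d}2$. All these triples have the properties listed above.

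The $\chi^2$ divergence of $k^{-1}\sum_{j=1}^k(F^{(j)})^{\otimes n}$ from $(F^{(0)})^{\otimes n}$ equals $[(1+d^2h)^n-1]/k$. Take $k=\lceil((4s+2)n/\log n)^{1/(2s+1)}\rceil$. Then $nd^2h\le\log n/(4s+2)$, and the divergence is at most $n^{1/(4s+2)}/k\le1$ for $n\ge n_0(s)$. The total variation distance is then at most $\frac12$. So, under one of the triples, $|\tilde\lambda-\lambda|\ge d/4\ge c(\log n/n)^{s/(2s+1)}$ with probability at least $\frac14$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:moments}}\label{app:moments}
\begin{proof}
For (i) and (ii), suppose that we have found $r\in(0,1]$ and a function $h$ such that
\[|h|\le C,\qquad h\ge\tfrac12\ \text{ on }[x_0-r,x_0+r],\qquad\int x^jh\,dF_0=0\ \text{ for }0\le j\le\ell.\]
For small $e>0$, put $dG=(1-eh)\,dF_0$ and $w=w_0(1+e/2)$. Within distance $r$ of $x_0$ we have $w(1-eh)\le w_0$. Elsewhere $w(1-eh)\le w_0+Ce$, while $\rho\ge cr^s$. So $wG\le F$ when $e$ is a small multiple of $r^s$, and $\lambda-\low^{\rm mom}_\ell\ge cr^s$.

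(i) By an affine change of variable, take $F_0$ standard Gaussian. Let $k\in\{\ell+1,\ell+2\}$ be even, and let $H_k$ be the Hermite polynomial for the weight $e^{-y^2}$. Put $y=\sqrt2(x-x_0)$ and
\[h(x)=\frac{H_k(y)e^{-y^2}f_0(x_0)}{H_k(0)f_0(x)}=\mathcal H(y)\,e^{-(x-x_0)^2/2+x_0(x-x_0)},\qquad\mathcal H(y)=\frac{H_k(y)e^{-y^2/2}}{H_k(0)}.\]
The orthogonality conditions hold because $k>\ell$. Since $\mathcal H''+(2k+1-y^2)\mathcal H=0$, the function $\mathcal H'^2+(2k+1-y^2)\mathcal H^2$ has derivative $-2y\mathcal H^2$. It is therefore at most its value $2k+1$ at zero. For $y^2\le k$, this gives $|\mathcal H|\le\sqrt2$ and $|\mathcal H'|\le\sqrt{2k+1}$.

For $y^2>k$, we use Cram\'er's inequality $|H_k(y)|e^{-y^2/2}\le C\sqrt{2^kk!}$ and the value $|H_k(0)|=k!/(k/2)!$. They give $|\mathcal H|\le Ck^{1/4}$, while the exponential factor in $h$ is at most $Ce^{-k/8}$. Hence $|h|\le C$, and we can take $r=c\,\ell^{-1/2}$.

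(ii) We use the classical construction of Stieltjes, see \cite{Heyde}. Let $\log X$ have variance $\tau^2$ under $F_0$, and put $h_1(x)=\cos(2\pi\tau^{-2}\log(x/x_0))$. Tilting $F_0$ by $x^j$ shifts $\log X$ by $j\tau^2$, which leaves $h_1$ unchanged. So $h_1$ has the same mean $b\in(-1,1)$ under all the tilted laws. The function $h=(h_1-b)/(1-b)$ works for every $\ell$, with a fixed $r$.

(iii) Here $q(u)=2/(1-u)$ and $\rho(Q_0(u))=3\lambda(1-u)^2$. Theorem \ref{th:tail} applies to the right tail with $s=2$. If $wG\le F$ and $G$ has the same $\ell$-th moment as $F_0$, then $w\int x^\ell dF_0\le\int x^\ell dF=(w_0+\lambda3^{-\ell})\int x^\ell dF_0$.
\end{proof}

\end{document}
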